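# Global Convergence and Multistability in Impulsive Goodwin's Oscillators with Dense Impulses or Weak Modulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The long-term behavior of the Impulsive Goodwin's Oscillator (IGO) with a continuous part of any order $m\ge3$ and smooth monotone modulation functions is studied. Under an explicit inequality, every solution is proved to converge to a 1-cycle, and the stability of each 1-cycle is decided by the scalar equation of periods. The inequality holds, uniformly in $m$, in two regimes. In the first, the impulses are dense, the frequency modulation is nondegenerate, and the averaged static characteristic has a globally attracting hyperbolic fixed point. In the second, the impulse spacing is arbitrary and the modulation is weak, with the amplitude slope bounded by a multiple of the frequency slope. For long chains with rates in a fixed range and a common Hill nonlinearity, this gives the exact threshold of global stability. Convergence does not require uniqueness of the 1-cycle. In both regimes, for fixed Hill modulation, static gain and width of the impulse response, a chain of $m$ identical stages has $(c_*+o(1))\sqrt m$ stable 1-cycles, with an explicit $c_*>0$.

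## 1 Introduction

Feedback in living systems often acts through brief events. Hormones are released in bursts whose size and timing depend on the concentrations they regulate, and drugs are given in discrete doses. Such processes are naturally described by pulse-modulated systems [6]. The impulsive Goodwin's oscillator (IGO) [3] is a basic model of this kind: a chain of first-order blocks is driven by impulses whose weights and spacing depend on the output of the chain. The IGO has no equilibria. Its simplest regime is a *1-cycle*, a periodic solution with one impulse per period, but cycles of high period and chaos have also been observed [19]. The existence of a 1-cycle therefore does not tell whether the oscillator settles into a regular rhythm.

Proskurnikov, Runvik and Medvedev [16] extended the model to chains of any order $m$. They proved that a 1-cycle always exists and that it is unique for $m\le10$. They also constructed an oscillator of order $11$ with three 1-cycles, all of which are unstable in their numerical example. This leaves open what the 1-cycles of a high-order IGO say about its other solutions.

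Local orbital stability can be tested through the Jacobian of the return map [2], and explicit conditions are available for $m=3$ [14]. The global attractivity results known to us concern the first-order model [13]. They use contraction or a monotone iteration of bounds. Both arguments force the 1-cycle to be unique, so neither applies where the nonuniqueness found in [16] occurs.

This paper gives conditions for global convergence that apply to all orders $m\ge3$ and allow any number of 1-cycles. The modulation functions are assumed monotone and continuously differentiable.

First, we find an explicit inequality under which every solution converges to a 1-cycle, and a 1-cycle is exponentially stable exactly when the slope in the equation of periods is less than one (Theorem 1).

Second, we verify this inequality, uniformly in the order, in two regimes (Theorem 2). One is that of dense impulses, under a small-gain condition on the averaged feedback. The other is that of weak modulation. In both, the slope of the amplitude modulation must be bounded by a multiple of that of the frequency modulation on the relevant range. For long chains with rates in a fixed range and a common Hill nonlinearity, the resulting stability threshold is exact (Theorem 3 and Corollary 1).

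Third, we show that multistability is unbounded in both regimes. For fixed smooth modulation with a strictly positive frequency slope, and fixed gain and width of the impulse response, the number of stable 1-cycles of a chain of identical stages is asymptotic to an explicit multiple of $\sqrt m$ (Theorem 4).

A long chain resembles a time delay, and several ideas below come from delay systems. Bistability in the IGO with an explicit delay was studied in [4]. The growth of the number of periodic solutions with the delay is described in [18] and, for a phase oscillator with pulsatile feedback, in [10]. Our convergence argument is inspired by the Cooke–Yorke equation [5], whose bounded solutions tend to constants, and by Popov-type integral estimates for phase systems [11, 15]. Comparing an impulse train with its average is a standard device [6]. The new step is to reduce the IGO to a scalar relation for the number of impulses in transit through the chain, with a remainder controlled by the rate of change of that number.

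The model is recalled in Section 2 and the problems are posed in Section 3. Section 4 states the results, which are proved in Section 5. Examples are given in Section 6, and Appendix A contains the proof of a technical lemma.

## Notation

We write $\triangleq$ for equality by definition, $\mathbb R_+=[0,\infty)$, and $\imath$ for the imaginary unit. Integrals without limits are taken over $\mathbb R$. The Fourier transform of $h$ is $\hat h(v)=\int h(t)e^{-\imath vt}dt$. The relation $X\lesssim Y$ means $X\le cY$ with an absolute constant $c$.

## 2 The impulsive Goodwin's oscillator

Between the firing times $t_0<t_1<\dots$, the state $x\in\mathbb R^m$ obeys
$$\dot x=Ax,\qquad y=Cx. \tag{1}$$
The matrix $A$ is lower bidiagonal, with diagonal entries $-a_1,\dots,-a_m<0$ and subdiagonal entries $g_1,\dots,g_{m-1}>0$, and $C=[0,\dots,0,1]$. With $B=[1,0,\dots,0]^\top$ and $y_n\triangleq y(t_n)$, the feedback is
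$$x(t_n^+)=x(t_n^-)+\lambda_nB,\quad t_{n+1}=t_n+T_n,\quad \lambda_n=F(y_n),\quad T_n=\Phi(y_n). \tag{2}$$
This is the model IGO($m$) of [16].

**Standing assumptions.** Throughout the paper, $m\ge3$, the functions $F,\Phi$ belong to $C^1(\mathbb R_+)$, and
$$0<\Phi_1\le\Phi\le\Phi_2,\qquad 0<F_1\le F\le F_2,\qquad F'\le0\le\Phi'. \tag{3}$$
All solutions start in $\mathbb R_+^m$. They stay there and have a common ultimate bound [16].

The usual choice of modulation [3] is built from one Hill function:
$$\Phi(y)=\frac{\Phi_1y_h^p+\Phi_2y^p}{y_h^p+y^p},\qquad F(y)=\frac{F_2y_h^p+F_1y^p}{y_h^p+y^p}, \tag{4}$$
where $p\ge1$, $y_h>0$ and $\Phi_1<\Phi_2$.

The impulse response is $h(t)\triangleq Ce^{tA}B$ for $t\ge0$ and $h(t)\triangleq0$ for $t<0$. Since $m\ge3$, it is continuously differentiable on $\mathbb R$ with a Lipschitz derivative. The functions $h,h',h''$ decay exponentially, and
$$\hat h(v)=\kappa\prod_{i=1}^m\Big(1+\frac{\imath v}{a_i}\Big)^{-1},\qquad \kappa\triangleq\frac{g_1\cdots g_{m-1}}{a_1\cdots a_m}. \tag{5}$$
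Here $\kappa$ is the static gain. The function $h/\kappa$ is a convolution of exponential probability densities and is therefore log-concave. It increases up to a *peak time* $\tau>0$ and then decreases. We measure the width of the peak by
$$\sigma^2\triangleq\sum_{i=1}^m a_i^{-2},\qquad \sigma_2^2\triangleq\sigma^2-\max_i a_i^{-2}.$$
The impulses are called *dense* when $\Phi_2/\sigma_2$ is small. This is the case if at least two stages are slow, or if the chain is long and its rates are bounded.

Replacing the impulses by their mean rate $F(y)/\Phi(y)$ gives a continuous Goodwin's oscillator with the static characteristic
$$f(y)\triangleq\kappa F(y)/\Phi(y).$$
This function is positive and non-increasing, so it has a unique fixed point $y_\circ>0$.

## 3 Problem formulation: convergence to 1-cycles

The states $X_n\triangleq x(t_n^-)$ satisfy $X_{n+1}=Q(X_n)$, where
$$Q(x)\triangleq e^{\Phi(Cx)A}\big(x+F(Cx)B\big).$$
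The 1-cycles correspond to the fixed points of $Q$. By [16, Theorem 1], these are the positive vectors $x_*=\bar x(y_*)$, where
$$\bar x(y)\triangleq F(y)\sum_{l\ge1}e^{l\Phi(y)A}B$$
and $y_*$ is a root of the *equation of periods*
$$y=R(y)\triangleq F(y)\,r(\Phi(y)),\qquad r(T)\triangleq\sum_{l\ge1}h(lT). \tag{6}$$
At least one root exists.

The eigenvalues of $Q'(x_*)$ are the *multipliers* of the 1-cycle. We call the 1-cycle *stable* if they all lie in the open unit disk, which is equivalent to exponential orbital stability [2]. A solution *converges* to the 1-cycle if $X_n\to x_*$.

**Problem A.** *Under which conditions, uniform in $m$, does every solution of IGO($m$) converge to a 1-cycle?*

**Problem B.** *Which 1-cycles are stable, and how many stable 1-cycles can coexist?*

The answers are expressed through the following property.

**Definition.** IGO($m$) is *gradient-like* if:

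1. Every solution converges to a 1-cycle.
2. A 1-cycle with $R'(y_*)<1$ is stable. A 1-cycle with $R'(y_*)\ge1$ has exactly one multiplier outside the open unit disk, counting multiplicity. This multiplier equals $1$ if $R'(y_*)=1$, and is real and greater than $1$ if $R'(y_*)>1$.
3. The initial states of solutions converging to 1-cycles with $R'(y_*)>1$ form a set of Lebesgue measure zero.

In a gradient-like IGO, there are no other periodic solutions and no chaos. A 1-cycle attracts all solutions if and only if it is unique.

## 4 Main Results

### Problem A: Global convergence in IGO($m$)

Let $J\subset\mathbb R_+$ be a compact interval such that, for some $K\ge0$,
$$|F'(y)|\le K\Phi'(y)\qquad\forall y\in J. \tag{7}$$
Write $\Phi(J)=[T_-,T_+]$ and $F(J)=[\lambda_-,\lambda_+]$, and let $\rho\triangleq T_+/T_-$ and $L\triangleq\max_J\Phi'$. For $i=0,1$ and $\zeta\in\mathbb R$, put
$$H_i(\zeta)\triangleq\max_{|s-\zeta|\le2T_+}|h^{(i)}(\tau+s)|,\qquad w(\zeta)\triangleq\frac{|\zeta|+2T_+}{T_-},$$
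$$E(\zeta)\triangleq\frac{L}{T_-}\Big(\rho KH_0(\zeta)+\lambda_+w(\zeta)H_1(\zeta)\Big).$$
The criterion involves three numbers:
$$\gamma_0\triangleq\int E,\qquad \gamma_1\triangleq\int wE,\qquad \beta\triangleq L\Big[\Big(\frac{\lambda_+}{T_-}-\frac{\lambda_-}{T_+}\Big)h(\tau)+\lambda_+\int|h''|\Big].$$
Informally, $\gamma_0$ bounds the loop gain, $\gamma_1$ accounts for the number of impulses over which this gain is spread, and $\beta$ bounds the effect of shifting a sampling instant. They depend on the shape of the peak of $h$ but not on its position $\tau$.

The interval $J$ is *absorbing* if, along every solution, $y_n\in J$ for all large $n$.

**Theorem 1.** *Let $J$ be an absorbing interval satisfying (7). If*
$$\gamma_0+2\sqrt{\rho^3\beta(1+\gamma_1)}<1, \tag{8}$$
*then IGO($m$) is gradient-like.*

In the next theorem, the chain enters only through $\kappa$ and $\sigma_2$.

**Theorem 2.** *(a) (Dense impulses.) Fix $F,\Phi,\kappa$ such that*
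$$\Phi'(y_\circ)>0,\qquad |f'(y_\circ)|<1,\qquad f\circ f\ \text{has no fixed point other than } y_\circ. \tag{9}$$
*There is $\sigma_*=\sigma_*(F,\Phi,\kappa)$ such that IGO($m$) is gradient-like for every $m\ge3$ and every chain with static gain $\kappa$ and $\sigma_2\ge\sigma_*$.*

*(b) (Weak modulation.) There is an absolute constant $c_0>0$ such that IGO($m$) is gradient-like whenever $|F'|\le K\Phi'$ on $\mathbb R_+$ and*
$$\frac{\kappa(K\Phi_2+F_2)\sup\Phi'}{\Phi_1^2}\,\Big(\frac{\Phi_2}{\Phi_1}\Big)^3\Big(1+\frac{\Phi_2}{\sigma_2}\Big)^2<c_0. \tag{10}$$

The square in (10) cannot be replaced by a lower power (Section 6.2). The bound $1$ in (9) is also sharp.

**Theorem 3.** *Fix $F,\Phi,\kappa$ with $\Phi'(y_\circ)>0$, and fix $0<\underline a\le\bar a$. There is $m_0$ such that, for $m\ge m_0$, every IGO($m$) with static gain $\kappa$ and rates $a_i\in[\underline a,\bar a]$ has a unique 1-cycle, and:*

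1. *if (9) holds, this 1-cycle is stable and attracts all solutions;*
2. *if $|f'(y_\circ)|>1$, it has a multiplier outside the closed unit disk and attracts only a set of measure zero.*

**Corollary 1.** *For Hill modulation (4), condition (9) is equivalent to $|f'(y_\circ)|<1$. Theorem 3 thus decides the global stability of these long chains in all cases except $|f'(y_\circ)|=1$.*

### Problem B: The number of stable 1-cycles in IGO($m$)

In a gradient-like IGO, the stable 1-cycles are the roots of (6) with $R'<1$. We count them as the order grows and the width of the impulse response stays fixed.

**Theorem 4.** *Let $F,\Phi\in C^2(0,\infty)$ and $\Phi'>0$ on $(0,\infty)$. Fix $\kappa,\sigma>0$, and consider the chains with static gain $\kappa$ and $a_1=\dots=a_m=\sqrt m/\sigma$. Each of the two equations*
$$y=f(y)\sum_{l\in\mathbb Z}(\pm1)^l\exp\Big(-\frac{2\pi^2l^2\sigma^2}{\Phi(y)^2}\Big)$$
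*has a unique solution $y^\pm$, and*
$$c_*\triangleq\sigma\Big(\frac1{\Phi(y^-)}-\frac1{\Phi(y^+)}\Big)>0.$$
*As $m\to\infty$, equation (6) has $(c_*+o(1))\sqrt m$ roots with $R'<1$, $(c_*+o(1))\sqrt m$ roots with $R'>1$, and at most two other roots.*

*Suppose in addition that (9) holds and $\sigma>\sigma_*$, or that the hypotheses of Theorem 2(b) hold with $\sigma$ in place of $\sigma_2$. Then, for all large $m$, every solution converges to a 1-cycle, and the number of stable 1-cycles is $(c_*+o(1))\sqrt m$.*

### Discussion

Under the hypotheses of Theorem 2, the uniqueness problem of [16] is the same as the problem of global attractivity. For example, if $3\le m\le10$, the 1-cycle is unique by [16, Theorem 2], so it attracts every solution.

Under (9), the averaged Goodwin's oscillator has a globally attracting equilibrium for every order [1]. Theorem 4 shows that its monostability does not carry over to the IGO uniformly in $m$, however dense the impulses are. Convergence of all solutions does carry over.

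Three limitations should be noted. Condition (7) allows pure frequency modulation but excludes pure amplitude modulation. A single slow stage does not make $\sigma_2$ large. Finally, (8) can be checked by quadrature for a given model, but we do not compute numerical values of $c_0$ and $\sigma_*$.

## 5 Proofs and Auxiliary Results

### 5.1 Impulse trains

A *train* is a sequence $(t_k,\lambda_k)_{k\in\mathbb Z}$ whose gaps $T_k=t_{k+1}-t_k$ and weights $\lambda_k$ lie between positive constants. It is *admissible* if $T_k\in[T_-,T_+]$ and $\lambda_k\in[\lambda_-,\lambda_+]$. Its *response* is
$$Y(t)\triangleq\sum_{k\in\mathbb Z}\lambda_kh(t-t_k).$$

**Lemma 1.** *Given a train, let $u(\xi)\triangleq\lambda_k/T_k$ on $[t_k,t_{k+1})$. Then, for $i=0,1$,*
$$\Big|Y^{(i)}(t)-\int u(\xi)h^{(i)}(t-\xi)\,d\xi\Big|\le\sup_k\lambda_k\int|h^{(i+1)}|. \tag{11}$$
*If the train is admissible, then $L|\dot Y|\le\beta$.*

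*Proof.* The value $h^{(i)}(t-t_k)$ differs from the mean of $h^{(i)}(t-\cdot)$ over $[t_k,t_{k+1}]$ by at most the variation of this function on that interval. Multiplying by $\lambda_k$ and summing gives (11). The positive and negative parts of $h'$ both have integral $h(\tau)$. Hence $|\int u(\xi)h'(t-\xi)d\xi|\le(\sup u-\inf u)h(\tau)$, which gives the last claim. $\square$

**Lemma 2.** *(i) Consider an admissible train and a point $s\in[t_j,t_{j+1})$, and let $Z_k\triangleq(s-t_{k+1},s-t_k]$. For $\zeta\in Z_k$, $\xi\in[-2T_+,T_+]$ and $i=0,1$,*
$$|k-j|+1\le w(\zeta),\qquad |h^{(i)}(\tau+s-t_k+\xi)|\le H_i(\zeta).$$

*(ii) Let $T\in[T_-,T_+]$, $\vartheta\in[0,1)$ and $s_k\triangleq\tau+(\vartheta-k)T$. For $i=0,1$,*
$$L\sum_{k\in\mathbb Z}(|k|+1)^i\Big(Kh(s_k)+\lambda_+(|k|+1)|h'(s_k)|\Big)\le\frac{T_-^2}{T^2}\,\gamma_i.$$

*Proof.* On $Z_k$ we have $|\zeta|\ge(|k-j|-1)T_-$ and $0\le s-t_k-\zeta\le T_+$. This proves (i).

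For (ii), take $t_k=kT$, $s=\vartheta T$ and $j=0$. Each $Z_k$ now has length $T$, and $|k|+1\le(T_-/T)w(\zeta)$ on it. The left-hand side is therefore at most
$$\frac LT\int w^i\Big(KH_0+\frac{T_-}{T}\lambda_+wH_1\Big)\le\frac{T_-^2}{T^2}\int w^iE.\qquad\square$$

The intervals $Z_k$ partition $\mathbb R$ and have lengths at least $T_-$. We will use part (i) together with the following consequence: if the $k$th term of a series is bounded on $Z_k$ by a function $\phi\ge0$, then the sum is at most $T_-^{-1}\int\phi$.

### 5.2 Lemmas and proof of Theorem 1

#### The multipliers

Let $y_*\in J$ be a root of (6), and put $T=\Phi(y_*)$ and $\lambda=F(y_*)$. In this part, $F'$ and $\Phi'$ are evaluated at $y_*$. The Jacobian
$$Q'(x_*)=e^{TA}+(F'e^{TA}B+\Phi'Ax_*)C$$
is a rank-one perturbation of a Schur stable matrix. For $|z|\ge1$, we thus have $\det(zI-Q'(x_*))=\det(zI-e^{TA})\chi(z)$, where
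$$\chi(z)=1-\sum_{j\ge1}c_jz^{-j},\qquad c_j=F'h(jT)+\lambda\Phi'\sum_{l\ge j}h'(lT). \tag{12}$$
The multipliers in $|z|\ge1$ are the zeros of $\chi$, with the same multiplicities. Summing the $c_j$ gives $\chi(1)=1-R'(y_*)$.

Let $N\triangleq\lceil\tau/T\rceil$ and $\beta_*\triangleq\lambda\Phi'\sum_{l\ge1}h'(lT)$. Lemma 1, applied to a periodic train, gives $|\beta_*|\le\beta$. Since $h'(lT)\ge0$ for $l<N$ and $h'(lT)\le0$ for $l\ge N$, we can write $\chi=\chi_{\beta_*}$, where
$$\chi_\alpha(z)\triangleq1+\sum_{j\ge1}b_jz^{-j}-\alpha\sum_{j=1}^Nz^{-j}, \tag{13}$$
$$b_j\triangleq|F'|h(jT)+\lambda\Phi'\cdot\begin{cases}\sum_{l<j}|h'(lT)|,&j\le N,\\ \sum_{l\ge j}|h'(lT)|,&j>N.\end{cases}$$
The term $|h'(lT)|$ occurs in $|l-N|$ of the coefficients $b_j$, and each of them has $|j-N|\le|l-N|$. Lemma 2(ii) with $\vartheta=N-\tau/T$ therefore yields
$$\bar b\triangleq\sum_{j\ge1}b_j\le\gamma_0,\qquad\sum_{j\ge1}|j-N|\,b_j\le\gamma_1. \tag{14}$$
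So far, neither (8) nor the absorbing property has been used.

**Lemma 3.** *Under the hypotheses of Theorem 1, property 2 of a gradient-like IGO holds.*

*Proof.* An absorbing interval contains all roots of (6), so (13) and (14) apply. Inequality (8) implies $\gamma_0<1$ and
$$2\beta(1+\gamma_1)<1-\gamma_0^2. \tag{15}$$
Let $\alpha\in[-\beta,\beta]$, $|z|=1$ and $W(z)\triangleq\sum_jb_jz^{N-j}$. By (14), $|W(z)|\le\gamma_0$ and $|W(z)-\bar b|\le\gamma_1|z-1|$. Moreover,
$$(z-1)\chi_\alpha(z)=(z-1-\alpha)+z^{-N}\big(\alpha+(z-1)W(z)\big).$$
Using $2\operatorname{Re}(z-1)=-|z-1|^2$, we obtain
$$|z-1-\alpha|^2\ge\alpha^2+(1-\beta)|z-1|^2,$$
$$|\alpha+(z-1)W(z)|^2\le\alpha^2+(\gamma_0^2+\beta\gamma_0+2\beta\gamma_1)|z-1|^2.$$
By (15), $\chi_\alpha$ can vanish on the unit circle only at $z=1$. Since $\chi_\alpha(1)=1+\bar b-\alpha N$, this happens only for $\alpha=\alpha_0\triangleq(1+\bar b)/N>0$.

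The functions $\chi_\alpha$ are analytic near $\{|z|\ge1\}$ and tend to $1$ at infinity, uniformly in $\alpha$. The function $\chi_0$ has no zeros in $|z|\ge1$, because $\bar b<1$. By the argument principle, the same holds for all $\alpha\in[-\beta,\beta]$ with $\alpha<\alpha_0$.

Suppose that $\alpha_0\le\beta$. By Hurwitz's theorem, $\chi_{\alpha_0}$ has no zeros in $|z|>1$. By (14) and (15),
$$\chi_{\alpha_0}'(1)=\frac{(1+\bar b)(N+1)}2-\sum_jjb_j\ge\frac{(1-\bar b)N}2-\gamma_1=\frac{1-\bar b^2}{2\alpha_0}-\gamma_1>0.$$
The zero $z=1$ is thus simple. As $\alpha$ increases through $\alpha_0$, it moves along the real axis with velocity $N/\chi'_{\alpha_0}(1)>0$. For $\alpha_0<\alpha\le\beta$, there is consequently exactly one zero in $|z|\ge1$. It lies in $(1,\infty)$, since $\chi_\alpha(1)<0$.

The claim follows because $1-R'(y_*)=N(\alpha_0-\beta_*)$. $\square$

**Lemma 4.** *In any IGO($m$), a 1-cycle with a multiplier outside the closed unit disk attracts only a set of initial states of measure zero.*

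*Proof.* Split $\mathbb R^m=E^u\oplus E^{cs}$ into the invariant subspaces of $Q'(x_*)$ corresponding to $|z|>1$ and $|z|\le1$, and use adapted norms. A sufficiently small closed ball $U$ around $x_*$ then has the usual cone property. Namely, if the $E^u$-component of the difference of two points of $U$ dominates the other component, the same holds for their images, and this component grows by at least a fixed factor greater than $1$. Hence the closed set of points whose orbits stay in $U$ meets each translate of $E^u$ at most once. It is a null set by Fubini's theorem.

The basin of the 1-cycle lies in the union of the preimages of this set under the iterates of $Q$. Since $CB=CAB=0$,
$$\det Q'(x)=e^{\Phi(x_m)\operatorname{tr}A}\big(1+\Phi'(x_m)(g_{m-1}x_{m-1}-a_mx_m)\big).$$
For each $x_m$, this vanishes for at most one $x_{m-1}$. Thus $Q$ is a local diffeomorphism outside a closed null set, and preimages of null sets are null. $\square$

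#### The global estimate

The following lemma is the main step of the paper.

**Lemma 5.** *Under the hypotheses of Theorem 1, every solution satisfies $\sum_n(T_{n+1}-T_n)^2<\infty$.*

*Proof.* **Step 1: Preliminaries.** By (7), $F=\Lambda\circ\Phi$ on $J$ for a $K$-Lipschitz function $\Lambda:[T_-,T_+]\to[\lambda_-,\lambda_+]$. Let $\bar\Phi$ be the continuous extension of $\Phi|_J$ to $\mathbb R$ by constants. It is $L$-Lipschitz, with values in $[T_-,T_+]$.

Renumber the firings and shift time so that $t_0=0$ and $y_n\in J$ for $n\ge0$. Setting $T_k=T_0$ and $\lambda_k=\lambda_0$ for $k<0$ gives an admissible train. Its response satisfies
$$y_n=Y(t_n)+\psi_n,\qquad n\ge0,$$
where $\psi_n$ decays exponentially. Define step functions on $\mathbb R$ by
$$T(t)\triangleq T_k,\qquad\nu(t)\triangleq1/T_k,\qquad\delta(t)\triangleq|T_{k+1}-T_k|,\qquad t\in[t_k,t_{k+1}),$$
and put
$$\mu(t)\triangleq\nu(t-\tau),\qquad\eta(t)\triangleq\int_{t-\tau}^t\nu,\qquad D(t)\triangleq T(t)-T(t-\tau).$$
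The function $\eta$ is the number of impulses in transit, interpolated linearly. It is bounded and Lipschitz, and almost everywhere
$$\dot\eta=\nu-\mu,\qquad|D|\le T_+^2|\dot\eta|. \tag{16}$$

Let $\|\cdot\|$ be the norm of $L^2(0,\bar t)$, and let $O(1)$ denote quantities that stay bounded as $\bar t\to\infty$. These may depend on the system and the solution. Since $\delta\le T_+$ and $\delta(t)=0$ for $t<0$,
$$\|\delta(\cdot+\xi)\|\le\|\delta\|+T_+\sqrt{|\xi|}\qquad\forall\xi\in\mathbb R. \tag{17}$$
Finally, let $V_{jk}$ be the sum of $|T_{i+1}-T_i|$ over $\min(j,k)\le i<\max(j,k)$. Then $T_-V_{jk}$ is at most the integral of $\delta$ over any interval containing $t_j$ and $t_k$.

In Steps 2 and 3, $t\ge0$ is arbitrary, $s\triangleq t-\tau$, and the indices $n,j$ are determined by $t\in[t_n,t_{n+1})$ and $s\in[t_j,t_{j+1})$. Thus $D(t)=T_n-T_j$.

**Step 2: Successive gaps.** We show that
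$$(1-\gamma_0)\|\delta\|\le\beta\|D\|+O(1). \tag{18}$$
We have $\delta(t)\le L|y_{n+1}-y_n|$ and $t_{n+1}=t_n+T_j+D(t)$. Lemma 1 gives
$$\delta(t)\le L|\psi_{n+1}-\psi_n|+\beta|D(t)|+L|Y(t_n+T_j)-Y(t_n)|.$$
Shifting the summation index in $Y(t_n+T_j)$, we get
$$\begin{aligned}Y(t_n+T_j)-Y(t_n)={}&\sum_k(\lambda_{k+1}-\lambda_k)\,h(t_n-t_k+T_j-T_k)\\&+\sum_k\lambda_k\big[h(t_n-t_k+T_j-T_k)-h(t_n-t_k)\big].\end{aligned}$$
Both arguments of $h$ have the form $\tau+s-t_k+\xi$ with $\xi\in[-2T_+,T_+]$. For $\zeta\in Z_k$, we have $|\lambda_{k+1}-\lambda_k|\le K\delta(s-\zeta)$. Also, $t_j$ and $t_k$ lie in $s+I_\zeta$, where
$$I_\zeta\triangleq[\min(0,-\zeta)-T_+,\ \max(0,-\zeta)]$$
has length at most $T_-w(\zeta)$. Since $|T_j-T_k|\le V_{jk}$, Lemma 2(i) yields
$$L|Y(t_n+T_j)-Y(t_n)|\le\frac L{T_-}\int\Big[KH_0(\zeta)\delta(s-\zeta)+\frac{\lambda_+H_1(\zeta)}{T_-}\int_{I_\zeta}\delta(s+\xi)\,d\xi\Big]d\zeta.$$
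By Minkowski's inequality, (17), and the exponential decay of $H_0,H_1$, the norm of the right-hand side is at most $\gamma_0\|\delta\|+O(1)$. This proves (18).

**Step 3: Reduction to a scalar relation.** For $\eta\in\mathbb R$, $T\in[T_-,T_+]$ and $\mu\in[1/T_+,1/T_-]$, define
$$P(\eta,T)\triangleq\Lambda(T)\sum_{l\in\mathbb Z}h\big(\tau+(l-\eta)T\big),\qquad G(\eta,\mu)\triangleq\frac1{\bar\Phi(P(\eta,1/\mu))}.$$
We show that the residual $q(t)\triangleq\nu(t)-G(\eta(t),\mu(t))$ obeys
$$T_-^2\|q\|\le\beta\|D\|+2\rho\gamma_1\|\delta\|+O(1). \tag{19}$$

Let $\tilde Y$ be the response of the periodic train with times $\tilde t_k=t_j+(k-j)T_j$ and constant weight $\lambda_j$. With $\vartheta=(t-t_n)/T_n$, we have $\eta(t)=n-j+\vartheta-(s-t_j)/T_j$. Hence
$$\tau+(n-k-\eta(t))T_j=t_n+\vartheta D(t)-\tilde t_k,$$
so that $P(\eta(t),T_j)=\tilde Y(t_n+\vartheta D(t))$. Since $\nu(t)=1/\bar\Phi(y_n)$, Lemma 1 gives
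$$T_-^2|q(t)|\le L|\psi_n|+\beta|D(t)|+L|Y(t_n)-\tilde Y(t_n)|. \tag{20}$$

To bound the last term, interpolate the times and weights of the two trains linearly, with a parameter $\alpha\in[0,1]$. Each intermediate train $(t_k^\alpha,\lambda_k^\alpha)$ is admissible and has the same $t_j$ and $t_{j+1}$. We have $|\lambda_k-\lambda_j|\le KV_{jk}$ and $|t_k-\tilde t_k|\le|k-j|V_{jk}$. The response $Y^\alpha$ therefore satisfies
$$|\partial_\alpha Y^\alpha(t_n)|\le\sum_k\Big(Kh(t_n-t_k^\alpha)+\lambda_+|k-j|\,|h'(t_n-t_k^\alpha)|\Big)V_{jk}.$$
Apply Lemma 2(i) to the intermediate train. For $\zeta$ in its $k$th interval, the original times $t_j,t_k$ lie within $(|k-j|+1)T_+\le T_+w(\zeta)$ of $s$. The resulting bound does not depend on $\alpha$, so
$$L|Y(t_n)-\tilde Y(t_n)|\le\int\frac{E(\zeta)}{T_-}\int_{|\xi|\le T_+w(\zeta)}\delta(s+\xi)\,d\xi\,d\zeta.$$
As in Step 2, the norm of the right-hand side is at most $2\rho\gamma_1\|\delta\|+O(1)$. Together with (20), this proves (19).

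Combining (16), (18) and (19), we arrive at
$$\|q\|\le\frac{2\rho^3\beta(1+\gamma_1)}{1-\gamma_0}\,\|\dot\eta\|+O(1). \tag{21}$$

**Step 4: An energy balance.** By Lemma 2(ii), with $\vartheta$ the fractional part of $-\eta$, we have $L|\partial_TP|\le\gamma_0T_-^2/T^2$ for almost all $T$. Hence $G(\eta,\cdot)$ is a $\gamma_0$-contraction of $[1/T_+,1/T_-]$ into itself. Its fixed point $\nu_*(\eta)$ is continuous in $\eta$, and along the solution
$$|\nu-\nu_*(\eta)|\le\gamma_0|\mu-\nu_*(\eta)|+|q|. \tag{22}$$
On the other hand, (16) gives the identity
$$\big(\nu-\nu_*(\eta)\big)^2-\big(\mu-\nu_*(\eta)\big)^2=\frac d{dt}\Big[\int_{t-\tau}^t\nu(\xi)^2d\xi-2\int_0^{\eta(t)}\nu_*(\xi)\,d\xi\Big].$$
The expression in brackets is bounded. Therefore $\|\mu-\nu_*(\eta)\|\le\|\nu-\nu_*(\eta)\|+O(1)$. By (22), both of these norms are at most $\|q\|/(1-\gamma_0)+O(1)$. Using (21), we conclude that
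$$\|\dot\eta\|=\|\nu-\mu\|\le\frac{2\|q\|}{1-\gamma_0}+O(1)\le\frac{4\rho^3\beta(1+\gamma_1)}{(1-\gamma_0)^2}\,\|\dot\eta\|+O(1).$$
The coefficient on the right is less than $1$ by (8). Thus $\dot\eta\in L^2(0,\infty)$, and $\delta\in L^2(0,\infty)$ by (16) and (18). Since $T_n\ge T_-$, the lemma follows. $\square$

#### Proof of Theorem 1

Property 2 is Lemma 3. The roots with $R'>1$ are isolated, hence at most countable, so property 3 follows from Lemma 4.

For property 1, Lemma 5 gives $T_{n+1}-T_n\to0$, and hence $\lambda_{n+1}-\lambda_n\to0$. In the formula
$$X_n=e^{(t_n-t_0)A}X_0+\sum_{l=1}^n\lambda_{n-l}\,e^{(t_n-t_{n-l})A}B,$$
we thus have $\lambda_{n-l}-\lambda_n\to0$ and $t_n-t_{n-l}-lT_n\to0$ for each fixed $l$. By dominated convergence, $X_n-\bar x(y_n)\to0$. In particular, $y_n-R(y_n)\to0$. As $R(y_n)=\lambda_nr(T_n)$, we also get $y_{n+1}-y_n\to0$. The limit points of $(y_n)$ therefore form an interval of roots of (6). If this interval is a single point, the solution converges.

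Otherwise, let $y_*$ be an interior point of the interval, so that $R'(y_*)=1$. We use the standard argument for a curve of fixed points (cf. [7]). Near $\bar x(y_*)$, introduce the $C^1$ coordinates $y=Cx$ and $v=x-\bar x(Cx)\in\ker C$. All points with $v=0$ are fixed. The Jacobian at $(y_*,0)$ is block triangular, with diagonal blocks $1$ and $M$, and $M$ is Schur stable by Lemma 3. In a suitable norm and a small neighborhood of $(y_*,0)$,
$$|v_{n+1}|\le\theta|v_n|,\qquad|y_{n+1}-y_n|\le c|v_n|$$
for some $\theta<1$ and $c>0$. An orbit that comes close enough to $(y_*,0)$ thus stays in this neighborhood and converges. Our orbit accumulates at $(y_*,0)$, so it converges, contrary to the assumption. $\square$

### 5.3 Lemmas and proofs of Theorem 2–Theorem 4

For an interval $J$ satisfying (7), define
$$\Gamma\triangleq\frac{\kappa L(KT_++\lambda_+)}{T_-^2},\qquad\varepsilon\triangleq\frac{T_+}{\sigma_2},\qquad\omega\triangleq1-\frac{\lambda_-T_-}{\lambda_+T_+}\in[0,1).$$

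**Lemma 6.** *There is an absolute constant $c$ such that, for every chain of order $m\ge3$,*
$$\gamma_0\le\Gamma\big(1+c\varepsilon(1+\varepsilon)\big),\qquad\gamma_1\le c\,\Gamma(1+\varepsilon)^3\frac{\sigma}{T_-},\qquad\beta\le c\,\Gamma(\omega+\varepsilon)\frac{T_-}{\sigma}.$$
*Moreover, $|\tau-\sum_ia_i^{-1}|\le\sqrt3\,\sigma$.*

The proof is in Appendix A. The possibly large factor $\sigma/T_-$ cancels in the product $\beta\gamma_1$, which gives
$$\beta(1+\gamma_1)\lesssim(\omega+\varepsilon)\big(\Gamma\varepsilon+\Gamma^2(1+\varepsilon)^3\big). \tag{23}$$

The next lemma is a perturbed form of the small-gain argument in [1].

**Lemma 7.** *Fix $F,\Phi,\kappa$ such that $y_\circ$ is the only fixed point of $f\circ f$. Let $J$ be a compact interval with $y_\circ$ in its interior. Then $J$ is absorbing whenever $\sigma$ exceeds a bound depending only on $F,\Phi,\kappa$ and $J$.*

*Proof.* For a solution, let $\underline y=\liminf y_n$ and $\overline y=\limsup y_n$. Extend its firings to a train, so that $y_n-Y(t_n)\to0$. We have $\kappa u=f(y_k)$ on $[t_k,t_{k+1})$ for $k\ge0$, and $\int|h'|\le2\kappa/\sigma$ by (A.1). Then (11) and the monotonicity of $f$ give
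$$f(\overline y)-2\kappa F_2/\sigma\le\underline y\le\overline y\le f(\underline y)+2\kappa F_2/\sigma.$$
Consider any sequence of chains and solutions with $\sigma\to\infty$, and a limit point $(y',y'')$ of the pairs $(\underline y,\overline y)$. It suffices to show that $y'=y''=y_\circ$.

We have $f(y'')\le y'\le y''\le f(y')$, so $[y',y'']\subset f([y',y''])\subset[0,f(0)]$. Iterating, we get $[y',y'']\subset[f^{2n}(0),f^{2n+1}(0)]$ for all $n$, where $f^n$ is the $n$th iterate. Both endpoint sequences are monotone and bounded. They converge to fixed points of $f\circ f$, that is, to $y_\circ$. $\square$

#### Proof of Theorem 2

(a) Take $J=[y_\circ-\alpha,y_\circ+\alpha]$ with $\alpha>0$ small, and $K=\max_J|F'|/\Phi'$. The numbers $\rho,\omega,\Gamma$ do not depend on the chain. As $\alpha\to0$, we have $\rho\to1$, $\omega\to0$ and
$$\Gamma\to\kappa\,\frac{|F'|\Phi+F\Phi'}{\Phi^2}(y_\circ)=|f'(y_\circ)|<1.$$
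By Lemma 6 and (23), we can fix $\alpha$ and $\varepsilon_0>0$ so that (8) holds whenever $\varepsilon\le\varepsilon_0$. Since $\sigma\ge\sigma_2$, Lemma 7 shows that $J$ is absorbing when $\sigma_2$ is large. Theorem 1 now applies.

(b) Take any compact absorbing interval $J$. By (10), $\rho^3\Gamma(1+\varepsilon)^2<c_0$. Lemma 6 and (23) give $\gamma_0\lesssim c_0$ and $\rho^3\beta(1+\gamma_1)\lesssim c_0+c_0^2$. Hence (8) holds if $c_0$ is a small enough absolute constant. $\square$

#### Proof of Theorem 3

It suffices to consider an arbitrary sequence of such chains with $m\to\infty$. With $v_l=2\pi l/T$, Poisson summation gives
$$r(T)=\frac1T\sum_{l\in\mathbb Z}\hat h(v_l),\qquad\sum_{l\ge1}h'(lT)=\frac1T\sum_{l\in\mathbb Z}\imath v_l\hat h(v_l).$$
By (5), $|\hat h(v)|\le\kappa(1+v^2/\bar a^2)^{-m/2}$ and $|v\hat h'(v)|\le m|\hat h(v)|$. Consequently $r(T)\to\kappa/T$ in $C^1$ on $[\Phi_1,\Phi_2]$, and the second sum tends to zero exponentially in $m$, uniformly on this interval.

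It follows that $R\to f$ uniformly and $R'\to f'$ locally uniformly. Since $|y-f(y)|\ge|y-y_\circ|$, all roots of (6) tend to $y_\circ$. For large $m$, we have $R'<1$ near $y_\circ$, so the root $y_*$ is unique. Statement 1 follows from Theorem 2(a), because $\sigma_2\ge\sqrt{m-1}/\bar a$.

For statement 2, use (13) and (14) with a fixed small interval $J$ around $y_\circ$ on which $\Phi'>0$. Since $\sigma=O(\sqrt m)$, Lemma 6 shows that $\gamma_1=O(\sqrt m)$, while $N$ lies between two positive multiples of $m$. Hence $\gamma_1/N\to0$, $\beta_*N\to0$, and
$$\bar b=\beta_*N-R'(y_*)\to|f'(y_\circ)|.$$
For $\operatorname{Re}s\ge0$, we have $|e^{-js/N}-e^{-s}|\le|s|\,|j-N|/N$. Therefore
$$\chi(e^{s/N})\to1+|f'(y_\circ)|e^{-s}$$
locally uniformly in the right half-plane. The limit vanishes at $s=\ln|f'(y_\circ)|+\imath\pi$, which has a positive real part. By Hurwitz's theorem, there is a multiplier with $|z|>1$ for large $m$. Lemma 4 completes the proof. $\square$

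#### Proof of Corollary 1

This is the classical Schwarzian derivative argument [17]. For (4), $\Phi'>0$ on $(0,\infty)$, and $f$ is a decreasing fractional-linear function of $y^p$. Its Schwarzian derivative is $(1-p^2)/(2y^2)\le0$. The increasing function $g=f\circ f$ then also has a nonpositive Schwarzian derivative, which means that $(g')^{-1/2}$ is convex on $(0,\infty)$.

Suppose that $g$ has a fixed point $y\ne y_\circ$. Then $f(y)$ is another one, on the opposite side of $y_\circ$. By the mean value theorem, $g'=1$ at a point on each side of $y_\circ$. Convexity gives $f'(y_\circ)^2=g'(y_\circ)\ge1$. Thus $|f'(y_\circ)|<1$ implies (9). $\square$

#### Proof of Theorem 4

**Step 1: A phase form of the equation of periods.** Define
$$\Pi_m(\eta,y)\triangleq F(y)\sum_{l\in\mathbb Z}h\big(\tau+(l-\eta)\Phi(y)\big).$$
This function is positive and 1-periodic in $\eta$. It is non-increasing in $y$, because increasing $\Phi$ moves each argument of $h$ away from the peak. The equation $y=\Pi_m(\eta,y)$ thus has a unique solution $y=\Upsilon_m(\eta)>0$. Put
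$$\phi_m(\eta)\triangleq1/\Phi(\Upsilon_m(\eta)),\qquad S_m(\eta)\triangleq\eta-\tau\phi_m(\eta).$$
Since $R(y)=\Pi_m(\tau/\Phi(y),y)$, the map $y_*\mapsto\eta=\tau/\Phi(y_*)$ is a bijection between the roots of (6) and the zeros of $S_m$. Implicit differentiation gives
$$1-R'(y_*)=\big(1-\partial_y\Pi_m(\eta,y_*)\big)S_m'(\eta).$$
Hence $1-R'(y_*)$ and $S_m'(\eta)$ have the same sign.

**Step 2: The limit $m\to\infty$.** With $a=\sqrt m/\sigma$, we have $\tau=(m-1)/a$. Poisson summation gives
$$\Pi_m(\eta,y)=f(y)\sum_{l\in\mathbb Z}p_m\Big(\frac{2\pi l}{\Phi(y)}\Big)e^{-2\pi\imath l\eta},\qquad p_m(v)\triangleq\frac{e^{\imath v\tau}}{(1+\imath v/a)^m}.$$
Here $p_m(0)=1$, $(\ln p_m)'(0)=-\imath/a$ and $(\ln p_m)''(v)=-\sigma^2(1+\imath v/a)^{-2}$. So $p_m(v)\to e^{-\sigma^2v^2/2}$ locally uniformly, together with two derivatives. These derivatives are bounded by $|p_m(v)|$ times a polynomial independent of $m$, and $|p_m(v)|=(1+\sigma^2v^2/m)^{-m/2}$ is non-increasing in $m$. By dominated convergence, $\Pi_m\to\Pi_\infty$ in $C^2$ on compact subsets of $\mathbb R\times(0,\infty)$, where
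$$\Pi_\infty(\eta,y)=f(y)\sum_{l\in\mathbb Z}\theta^{l^2}e^{-2\pi\imath l\eta}=f(y)\prod_{j\ge1}(1-\theta^{2j})\big(1+2\theta^{2j-1}\cos2\pi\eta+\theta^{4j-2}\big).$$
Here $\theta=\exp(-2\pi^2\sigma^2/\Phi(y)^2)$, and the last equality is Jacobi's triple product identity [8].

The function $\Pi_\infty$ is positive and non-increasing in $y$, so it defines $\Upsilon_\infty$ and $\phi_\infty$ as in Step 1. In particular, $y^+=\Upsilon_\infty(0)$ and $y^-=\Upsilon_\infty(1/2)$ are well defined. Since $1-\partial_y\Pi_m\ge1$, the implicit function theorem gives $\phi_m\to\phi_\infty$ in $C^2$.

By the product formula and $\Phi'>0$, the derivative $\phi_\infty'(\eta)$ equals $\sin2\pi\eta$ times a positive $C^1$ function. Thus $\phi_\infty$ has exactly two critical points per period, a nondegenerate minimum at $0$ and a nondegenerate maximum at $1/2$. Hence $c_*=\sigma(\phi_\infty(1/2)-\phi_\infty(0))>0$.

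**Step 3: Counting.** We have $S_m'/\tau\to-\phi_\infty'$ in $C^1$. For large $m$, a period therefore consists of one arc where $S_m'>0$ and one where $S_m'<0$, with endpoints tending to $0$ and $1/2$ modulo $1$. On each arc, the variation of $S_m$ is
$$\tau\big(\phi_\infty(1/2)-\phi_\infty(0)+o(1)\big)=(c_*+o(1))\sqrt m.$$
Since $S_m(\eta+1)=S_m(\eta)+1$, the zeros of $S_m$ on $\mathbb R$ correspond bijectively to the points of one period at which $S_m$ is an integer. The correspondence preserves $S_m'$. Each open arc contains $(c_*+o(1))\sqrt m$ such points, and the endpoints contribute at most two.

The last statement of the theorem follows from Theorem 2, because $\sigma_2=\sigma\sqrt{1-1/m}\to\sigma$. $\square$

## 6 Examples of the IGO with and without convergence

### 6.1 A Hill oscillator

Let $F\equiv1$, $\Phi(y)=1+y^p/(1+y^p)$ and $\kappa=3/2$. Then $y_\circ=1$ and $|f'(y_\circ)|=p/6$.

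Consider first chains with rates in a fixed range. For $1\le p<6$, every sufficiently long chain has a stable 1-cycle that attracts all solutions. For $p>6$, the 1-cycle of a sufficiently long chain is still unique, but almost no solution converges to it.

Now fix $p\in[1,6)$ and $\sigma>\sigma_*$, and take $a_i=\sqrt m/\sigma$. For large $m$, all solutions again converge to 1-cycles, and the number of stable ones grows like $c_*\sqrt m$. This happens even for the Michaelis–Menten exponent $p=1$. In contrast with the example in [16], a steep modulation function is not needed.

### 6.2 Sharpness of the weak modulation condition

Let $a_i=g_i=1$, so that $\kappa=1$, $h(t)=t^{m-1}e^{-t}/(m-1)!$ and $\tau=\sigma_2^2=m-1$. Put $T=\tau+\sqrt\tau$ and $y_*=r(T)$, and take
$$F\equiv1,\qquad\Phi(y)=T+\tanh\big(5T(y-y_*)\big).$$
With $K=0$, $\Phi_1=T-1$ and $\Phi_2=T+1$, the left-hand side of (10) tends to $5$ as $m\to\infty$, while $\Phi_2/\sigma_2\to\infty$.

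Since $\Phi_1\ge\tau$, the function $R$ is non-increasing, and $y_*$ is the only root of (6). Stirling's formula gives $Th'(T)=-\sqrt\tau\,h(T)\to-(2\pi e)^{-1/2}$. By (12),
$$\chi(-1)=1+5T\sum_{l\ \mathrm{odd}}h'(lT)\le1+5Th'(T)\to1-\frac5{\sqrt{2\pi e}}<0.$$
For large $m$, the 1-cycle thus has a real multiplier less than $-1$. By Lemma 4, almost no solution converges to a 1-cycle. Consequently $c_0\le5$, and Theorem 2(b) becomes false, for every value of the constant, if the square in the last factor of (10) is replaced by a lower power.

## 7 Conclusions

An explicit condition has been obtained under which every solution of an impulsive Goodwin's oscillator of order $m\ge3$ converges to a 1-cycle. The equation of periods then determines all limit regimes and their stability. Under the assumptions of Theorem 2, the condition holds uniformly in the order for dense impulses and for weak modulation. For long chains with rates in a fixed range and a common Hill nonlinearity, it gives the exact stability threshold. Within the same two regimes, the nonuniqueness discovered in [16] develops into multistability: for identical stages and a fixed width of the impulse response, the number of stable 1-cycles grows as the square root of the order.

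## References

[1] D. J. Allwright. A global stability criterion for simple control loops. *J. Math. Biol.*, 4:363–373, 1977.

[2] A. N. Churilov. Orbital stability of periodic solutions of an impulsive system with a linear continuous-time part. *AIMS Mathematics*, 5(1):96–110, 2020.

[3] A. Churilov, A. Medvedev, and A. Shepeljavyi. Mathematical model of non-basal testosterone regulation in the male by pulse modulated feedback. *Automatica*, 45(1):78–85, 2009.

[4] A. Churilov, A. Medvedev, and Z. T. Zhusubaliyev. Impulsive Goodwin oscillator with large delay: Periodic oscillations, bistability, and attractors. *Nonlinear Analysis: Hybrid Systems*, 21:171–183, 2016.

[5] K. L. Cooke and J. A. Yorke. Some equations modelling growth processes and gonorrhea epidemics. *Math. Biosci.*, 16:75–101, 1973.

[6] A. Kh. Gelig and A. N. Churilov. *Stability and Oscillations of Nonlinear Pulse-Modulated Systems*. Birkhäuser, 1998.

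[7] J. K. Hale and G. Raugel. Convergence in gradient-like systems with applications to PDE. *Z. Angew. Math. Phys.*, 43:63–124, 1992.

[8] G. H. Hardy and E. M. Wright. *An Introduction to the Theory of Numbers*, Chapter XIX. Oxford University Press, 5th edition, 1979.

[9] N. L. Johnson and C. A. Rogers. The moment problem for unimodal distributions. *Ann. Math. Statist.*, 22:433–439, 1951.

[10] V. Klinshov, L. Lücken, D. Shchapin, V. Nekorkin, and S. Yanchuk. Multistable jittering in oscillators with pulsatile delayed feedback. *Phys. Rev. Lett.*, 114:178103, 2015.

[11] G. A. Leonov, D. V. Ponomarenko, and V. B. Smirnova. *Frequency-Domain Methods for Nonlinear Analysis*. World Scientific, 1996.

[12] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3):307–358, 2007.

[13] A. Medvedev and A. V. Proskurnikov. Output corridor impulsive control of first-order continuous system with non-local attractivity analysis. arXiv:2604.01959, 2026.

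[14] A. Medvedev, A. V. Proskurnikov, and Z. T. Zhusubaliyev. Design of the impulsive Goodwin's oscillator: A case study. In *American Control Conference*, pages 3572–3577, 2023. Extended version: arXiv:2305.11136.

[15] V. M. Popov. *Hyperstability of Control Systems*. Springer, 1973.

[16] A. V. Proskurnikov, H. Runvik, and A. Medvedev. Cycles in impulsive Goodwin's oscillators of arbitrary order. *Automatica*, 159:111379, 2024. arXiv:2302.01364.

[17] D. Singer. Stable orbits and bifurcation of maps of the interval. *SIAM J. Appl. Math.*, 35:260–267, 1978.

[18] S. Yanchuk and P. Perlikowski. Delay and periodicity. *Phys. Rev. E*, 79:046221, 2009.

[19] Z. T. Zhusubaliyev, A. Churilov, and A. Medvedev. Bifurcation phenomena in an impulsive model of non-basal testosterone regulation. *Chaos*, 22(1):013121, 2012.

## A Proof of Lemma 6

Let $p$ be a log-concave probability density with standard deviation $s$ and mode $\tau_p$. We use two known facts: $\sup p\le1/s$ [12, Lemma 5.5], and the mode differs from the mean by at most $\sqrt3\,s$ [9]. For $p=h/\kappa$, the second fact is the last claim of the lemma.

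The second fact also gives $\int|t-\tau_p|\,p\,dt\le2s$. Let $dp$ denote the distributional derivative of $p$. Integrating by parts on each side of the mode, we obtain
$$\int|dp|=2\sup p\le\frac2s,\qquad\int|t-\tau_p|\,|dp|=1,\qquad\int(t-\tau_p)^2|dp|\le4s. \tag{A.1}$$
These relations apply to $p=h/\kappa$, with $s=\sigma$.

To estimate $h''$, order the rates increasingly, which does not change $h$. Write $h/\kappa=p_1*p_2$, where $p_1$ is the convolution of the odd-numbered exponential densities and $p_2$ that of the even-numbered ones. Their standard deviations satisfy $s_1^2\ge\sigma^2/2$, $s_2^2\ge\sigma_2^2/2$ and $s_1,s_2\le\sigma$. Since means add under convolution, their modes satisfy $|\tau-\tau_{p_1}-\tau_{p_2}|\le3\sqrt3\,\sigma$. From $h''\,dt=\kappa\,dp_1*dp_2$ and (A.1), it follows that
$$\int|t-\tau|^l|h''(t)|\,dt\lesssim\frac{\kappa\sigma^l}{s_1s_2}\lesssim\frac{\kappa\sigma^{l-1}}{\sigma_2},\qquad l=0,1,2. \tag{A.2}$$

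Put $M_{il}\triangleq\int(|\zeta|+2T_+)^lH_i(\zeta)\,d\zeta$. Since
$$H_i(\zeta)\le|h^{(i)}(\tau+\zeta)|+\int_{\zeta-2T_+}^{\zeta+2T_+}|h^{(i+1)}(\tau+\xi)|\,d\xi,$$
Fubini's theorem gives
$$M_{il}\le\int(|\zeta|+2T_+)^l|h^{(i)}(\tau+\zeta)|\,d\zeta+4T_+\int(|\zeta|+4T_+)^l|h^{(i+1)}(\tau+\zeta)|\,d\zeta.$$
Substituting (A.1) and (A.2), and using $T_+/\sigma\le\varepsilon$, we find
$$\max(M_{00},M_{11})\le\kappa\big(1+c\varepsilon(1+\varepsilon)\big),\qquad\max(M_{01},M_{12})\le c\kappa\sigma(1+\varepsilon)^3.$$
The bounds on $\gamma_0$ and $\gamma_1$ follow, because
$$\gamma_0=\frac L{T_-^2}(KT_+M_{00}+\lambda_+M_{11}),\qquad\gamma_1=\frac L{T_-^3}(KT_+M_{01}+\lambda_+M_{12}).$$
Finally, $\lambda_+/T_--\lambda_-/T_+=\omega\lambda_+/T_-$, $h(\tau)\le\kappa/\sigma$ and $\kappa L\lambda_+\le\Gamma T_-^2$. By (A.2) with $l=0$,
$$\beta\lesssim\kappa L\lambda_+\Big(\frac{\omega}{T_-\sigma}+\frac1{\sigma\sigma_2}\Big)\le\Gamma(\omega+\varepsilon)\frac{T_-}{\sigma}.\qquad\square$$
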